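# RANDOM GEOMETRY AND THE BERRY–ESSEEN THEOREM FOR SUPREMA

Claude

*Autonomous unpublished manuscript*

> We bound the Kantorovich distance between the supremum of an empirical process, with an arbitrary drift, and its Gaussian counterpart. The index class is any countable class of square integrable functions. The bound is linear in the entropy of the random traces of a bounded approximation of the class, and in the error of that approximation. For a countable class of sets and $0<\gamma<1/2$, the distance on the class of signed symmetric differences is $O(n^{\gamma-1/2})$ if and only if the mean logarithm of the number of traces is $O(n^{\gamma})$.

*Key words and phrases.* Empirical processes, Donsker classes, random entropy, speed of convergence, log-concavity.

**1. Introduction.** Giné and Zinn (1984) and Talagrand (1987) showed that the central limit theorem (CLT) for a class of functions can be decided from the trace of the class on a random sample. For a pregaussian class of sets it is enough to count the traces [Talagrand (1988)]. These theorems are qualitative. We show here that the same count governs the speed of convergence.

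The quantity we approximate is the supremum of the empirical process, to which any deterministic drift may be added. This covers Kolmogorov–Smirnov statistics and the optimal value in empirical risk minimization. For classes of sets we obtain a necessary and sufficient condition for each rate $n^{\gamma-1/2}$, $0<\gamma<1/2$, the error being measured on the signed symmetric differences. For classes of functions we obtain an upper bound, but no converse. That bound gives the best possible rate for bounded classes with a prescribed polynomial bracketing entropy. No assumption is made on the covariance.

The usual approach replaces the maximum by a smooth function, and the smoothing costs a power of $n$. We keep the maximum and attach random multipliers to the observations. The multipliers for which a given function is the maximizer form a convex set. Consequently the law of the maximizer, as a function of one multiplier, is affine up to the *square* of a Hellinger distance. These squares add up to at most the entropy of the trace.

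**2. Notation and results.** Let $(X_i)$ be independent with law $P$ on a space $S$, and let $\mathscr F$ be a countable class of square integrable functions. We set
$$\nu_n(f)=n^{-1/2}\sum_{i\le n}\bigl(f(X_i)-Pf\bigr),$$
and denote by $G$ the centered Gaussian process with the same covariance. Sets are identified with their indicators. The letter $K$ stands for a universal constant and $\|\cdot\|$ for the supremum norm. For a class $\mathscr G$, let
$$\Delta_n(\mathscr G)=\operatorname{card}\{(g(X_1),\dots,g(X_n));\ g\in\mathscr G\}.$$

For a finite set $F$ and integrable random vectors $V,V'$ in $\mathbf R^F$, define
$$\rho(V,V')=\sup_{b,\varphi}\bigl|E\varphi(\max(V+b))-E\varphi(\max(V'+b))\bigr|,$$
where $b\in\mathbf R^F$ and $\varphi:\mathbf R\to\mathbf R$ is 1-Lipschitz. Equivalently, for each drift $b$ the two maxima can be coupled at mean distance at most $\rho(V,V')$. The triangle inequality holds, and $\rho(aV,aV')=a\rho(V,V')$ for $a>0$.

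We denote by $\rho_n(\mathscr F)$ the supremum of $\rho(\nu_n,G)$ over the finite subclasses of $\mathscr F$. If $\rho_n(\mathscr F)$ and $E\|\nu_n\|$ are finite, a passage to the limit gives the same bound for suprema over all of $\mathscr F$, for any bounded drift. Absolute values are covered by using $\mathscr F\cup(-\mathscr F)$.

We recall two earlier results for comparison. Neither is used in the proofs.

THEOREM A [Giné and Zinn (1984); Talagrand (1988)]. *A countable class of sets $\mathscr C$ is a Donsker class if and only if it is pregaussian and $n^{-1/2}\log\Delta_n(\mathscr C)\to0$ in probability.*

The smooth maximum, as used by Chatterjee (2005) and by Chernozhukov, Chetverikov and Kato (2014, 2016), yields the following.

THEOREM B. *Let $Y$ be a sum of $n$ independent centered random vectors in $[-B,B]^p$, and let $Y^G$ be centered Gaussian with the same covariance. For each $b$,*
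$$|E\max(Y+b)-E\max(Y^G+b)|\le KBn^{1/3}(\log 2p)^{2/3}.$$

After normalization this is a rate $n^{-1/6}$. For the Kolmogorov distance, which we do not consider, the rate $n^{-1/4}$ up to logarithms is due to Chernozhukov, Chetverikov, Kato and Koike (2022). The rate $n^{-1/2}$ up to logarithms holds under nondegeneracy conditions on the covariance [Chernozhukov, Chetverikov and Koike (2023); Fang, Koike, Liu and Zhao (2023)]. Fine nets of a Donsker class do not satisfy such conditions uniformly. Couplings of the whole process cannot reach that rate: for balls in $\mathbf R^d$ their error is at least of order $n^{-1/2d}$ [Beck (1985)].

As in Talagrand (1987), we view the trace as a perturbation of a simpler set. Consider $B>0$ and a map $\pi$ from $\mathscr F$ to the measurable functions bounded by $B$. Taking the infimum over all such $B$ and $\pi$, let
$$\Gamma_n=\inf\Bigl\{B\,E\log\bigl(2n\Delta_n(\pi\mathscr F)\bigr)+n^{1/2}E\sup_{f\in\mathscr F}|\nu_n(f-\pi f)|\Bigr\}.$$
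Both terms are nondecreasing in $n$, the second by Jensen's inequality.

THEOREM 1. *For each countable class $\mathscr F$ of square integrable functions and each $n$,*
$$\rho_n(\mathscr F)\le K\sum_{k\ge0}\frac{\Gamma_{2^k}}{\max(n,2^k)^{1/2}}.\tag{1}$$

In particular, if $\Gamma_n=O(n^\gamma)$ with $0<\gamma<1/2$, then $\rho_n(\mathscr F)=O(n^{\gamma-1/2})$.

For a class of sets one may take $\pi$ to be the identity, so that $\Gamma_n\le E\log(2n\Delta_n(\mathscr C))$. The ratio that tends to zero in Theorem A thus becomes the rate. There is also a converse. Let
$$\mathscr C^*=\{\pm1_{C\triangle D};\ C,D\in\mathscr C\}.$$

THEOREM 2. *Let $\mathscr C$ be a countable class of sets and $0<\gamma<1/2$. The following are equivalent:*

(I) $\sup_n n^{-\gamma}E\log\Delta_n(\mathscr C)<\infty$.

(II) $\sup_n n^{1/2-\gamma}\rho_n(\mathscr C^*)<\infty$.

*They imply that $\rho_n(\mathscr C)=O(n^{\gamma-1/2})$.*

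We do not know whether $\mathscr C^*$ can be replaced by $\mathscr C$ in (II).

Let $N_{[\,]}(\varepsilon,\mathscr F)$ be the least number of brackets of $L^2(P)$ size $\varepsilon$ that cover $\mathscr F$.

COROLLARY 3. *Suppose that $\mathscr F$ is countable and uniformly bounded, and that $\log N_{[\,]}(\varepsilon,\mathscr F)=O(\varepsilon^{-\alpha})$ with $0<\alpha<2$. Then*
$$\rho_n(\mathscr F)=O\bigl(n^{-(2-\alpha)/(4+2\alpha)}\bigr).$$

A direct application of Theorem B to a net gives $12+2\alpha$ in place of $4+2\alpha$. The exponent of Corollary 3 is optimal for each $\alpha$ (Theorem 10).

For a finite index set, the summands need not have the same law.

THEOREM 4. *In the setting of Theorem B, let $H=\log(2pn)$. Then*
$$\rho(Y,Y^G)\le KBH\log(2+n/H).$$

Up to logarithms of $n$, the bound of Theorem B is replaced by $B\log 2p$. The linear dependence on $\log p$ cannot be improved. We do not know whether the logarithms of $n$ are needed. The proofs occupy Section 3, and Section 4 contains the lower bounds and an application to random graphs.

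**3. Proof of Theorems 1, 2 and 4.** We need four lemmas. The first is where an error of first order becomes one of second order.

LEMMA 5. *Let $(p_c)$ be finitely many nonnegative log-concave functions on a convex set, with $\sum_c p_c\equiv1$. Given numbers $\bar p_c\ge0$, let*
$$h(u)=\sum_c\bigl(p_c(u)^{1/2}-\bar p_c^{\,1/2}\bigr)^2.$$
*If $u=\sum_j\lambda_ju_j$ is a finite convex combination, then*
$$\sum_c\Bigl|p_c(u)-\sum_j\lambda_jp_c(u_j)\Bigr|\le4\sum_jh(u_j).$$

PROOF. We may assume that each $\lambda_j>0$. Fix $c$. Let $a^2$ and $A^2$ be the least and the largest of the numbers $p_c(u_j)$, with $0\le a\le A$, and let $\mu=\sum_j\lambda_jp_c(u_j)$. We claim that
$$\mu-p_c(u)\le(A-a)^2.$$

This is clear if $a=0$. Otherwise $p_c(u)$ is at least the weighted geometric mean of the $p_c(u_j)$, hence at least their weighted harmonic mean $\mu'$. We bound $\mu-\mu'$ as in Shisha and Mond (1967). Averaging the inequality $x+a^2A^2/x\le a^2+A^2$, valid on $[a^2,A^2]$, gives $\mu+a^2A^2/\mu'\le a^2+A^2$. Since $\mu'+a^2A^2/\mu'\ge2aA$, the claim follows.

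Next, $(A-a)^2\le2\sum_j(p_c(u_j)^{1/2}-\bar p_c^{\,1/2})^2$. Finally, the differences $\mu-p_c(u)$ have sum zero over $c$. The sum of their absolute values is therefore twice the sum of their positive parts. □

Throughout this section, $U$ is the closed disc of radius 2 centered at the origin of $\mathbf R^2$. Its points are written $u=(u',u'')$. The variables $\theta,\theta_1,\theta_2,\dots$ are uniform on $U$, and independent of each other and of all other variables. Note that $E|\theta|^2=2$.

LEMMA 6. *Let $q$ and $h\ge0$ be bounded measurable functions on $U$. Suppose that for each convex combination of at most three points,*
$$\Bigl|q\Bigl(\sum\lambda_ju_j\Bigr)-\sum\lambda_jq(u_j)\Bigr|\le\sum h(u_j).\tag{2}$$
*Suppose also that $Eh(\theta)\le\eta$, and that $|q(u)|\le\eta$ whenever $u'=0$. Then there is a number $\kappa$ such that $r(u)=q(u)-\kappa u'$ satisfies*
$$E|r(\theta)|\le K\eta,\qquad\sup_{|u|\le3/2}|r(u)|\le K\eta.$$

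PROOF. Each disc of radius $1/4$ contained in $U$ has probability $1/64$, so it contains a point at which $h\le64\eta$. Choose such a point $u_0$ within $1/4$ of the origin. Choose such points $u_1,u_2,u_3$ within $1/4$ of the vertices of an equilateral triangle inscribed in the circle $|u|=3/2$. The convex hull of $u_1,u_2,u_3$ contains the disc $|u|\le1/2$.

Let $A$ be the affine function that agrees with $q$ at $u_1,u_2,u_3$. Then $q-A$ also satisfies (2), so $|q-A|\le K\eta$ on the disc $|u|\le1/2$.

For each $u\in U$, the point $(8u_0+u)/9$ belongs to that disc. Using (2) on the segment $[u_0,u]$ we get
$$|q(u)-A(u)|\le K(\eta+h(u)).$$
In particular $E|q(\theta)-A(\theta)|\le K\eta$.

If $|u|\le3/2$, write $u$ as the midpoint of $u+z$ and $u-z$, apply (2) to $q-A$, and average over $|z|\le1/2$. This gives $|q(u)-A(u)|\le K\eta$.

It follows that $|A(0,0)|$ and $|A(0,1)|$ are at most $K\eta$. If $\kappa$ is the coefficient of $u'$ in $A$, we thus have $|A(u)-\kappa u'|\le K\eta$ on $U$. □

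The next lemma is standard.

LEMMA 7. *If $\xi$ is a function of $\theta_1,\dots,\theta_m$ that takes at most $M$ values, then*
$$\sum_{i\le m}E\sum_c\bigl(\Pr(\xi=c\mid\theta_i)^{1/2}-\Pr(\xi=c)^{1/2}\bigr)^2\le\log M.$$

PROOF. The squared Hellinger distance is at most the relative entropy, so the $i$th term is at most the mutual information $I(\xi;\theta_i)$. By independence this is at most $I(\xi;\theta_i\mid\theta_1,\dots,\theta_{i-1})$. These quantities add up to the entropy of $\xi$. □

The last lemma, due to Barvinok and Samorodnitsky (2007), serves only for the converse in Theorem 2.

LEMMA 8. *Let $(\ell_i)$ be independent, with $\Pr(\ell_i>t)=1/(1+e^t)$. For each nonempty $T\subset\{0,1\}^n$,*
$$\log\operatorname{card}T\le E\max_{t\in T}\sum_{i\le n}\ell_it_i.$$

PROOF. Integration gives $E\max(a+\ell_n,a')=\log(e^a+e^{a'})$, and $E\ell_n=0$. Split $T$ according to the last coordinate, and use Jensen's inequality and induction on $n$. □

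We turn to the main step. Let $v$ be one of the two points $(\sqrt2,0)$ and $(1,1)$, so that $|v|^2=E|\theta|^2$. For a pair $\mathbf Y=(Y',Y'')$ of vectors, write $u\cdot\mathbf Y=u'Y'+u''Y''$. Given pairs $(\mathbf Y_i)_{i\in I}$ and $J\subset I$, set
$$Z_J=\sum_{i\in J}\theta_i\cdot\mathbf Y_i+\sum_{i\in I\setminus J}v\cdot\mathbf Y_i.\tag{3}$$
The vector $Z_I$ does not depend on $v$. Comparing it with $Z_\varnothing$ for both choices of $v$ will therefore compare a sample with one twice as large.

We remove the multipliers one at a time, following Lindeberg. Averaging over the order of replacement was used for maxima by Deng and Zhang (2020).

PROPOSITION 9. *Let $F$ be finite and $\operatorname{card}I=m\ge1$. Let $W$ and $Y_i',Y_i''$, $i\in I$, be independent random vectors in $\mathbf R^F$, with $W$ integrable. Assume that $Y_i'$ and $Y_i''$ have the same law, that $\|Y_i'\|\le B$ and that $\|EY_i'\|\le B/m$. Let $\Delta$ be the number of distinct values of $(\mathbf Y_i(f))_{i\in I}$ as $f$ ranges over $F$. For a 1-Lipschitz function $\varphi$, set*
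$$e(J)=E\varphi(\max(W+Z_J)).$$
*Then there is $J\subset I$ with $\operatorname{card}J=\lfloor m/2\rfloor$ and*
$$|e(I)-e(J)|\le KB\,E\log(2m\Delta).$$

PROOF. Replace $\varphi$ by its linear interpolation on $B\mathbf Z$. This changes each $e(J)$ by at most $B$. Let $s_k\in[-1,1]$ be the slope of $\varphi$ on $[kB,(k+1)B]$. We shall prove that, for each nonempty $J\subset I$,
$$\sum_{i\in J}|e(J)-e(J\setminus\{i\})|\le KB\,E\log(2m\Delta).\tag{4}$$
This suffices. Start from $I$, remove at each step an index whose term in (4) is least, and note that $\sum_{m/2<j\le m}1/j\le1$.

*Step 1. The cells.* Fix $J$, order $F$, and condition on $\omega=(W,(\mathbf Y_i)_{i\in I})$. For $x\in U^J$, let
$$M_f(x)=W(f)+\sum_{i\in I\setminus J}v\cdot\mathbf Y_i(f)+\sum_{i\in J}x_i\cdot\mathbf Y_i(f).$$
Let $f(x)$ be the first $f$ at which $M_f(x)$ is maximal, and let $k(x)=\lfloor M_{f(x)}(x)/B\rfloor$. We call *cells* the level sets of $x\mapsto(f(x),k(x))$. They partition $U^J$. Each is convex, being the intersection of $U^J$ with open or closed half-spaces.

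If $(\mathbf Y_i(f))_{i\in I}=(\mathbf Y_i(f'))_{i\in I}$, then $M_f-M_{f'}$ is constant, so at most one of $f,f'$ occurs as a value of $f(x)$. Also $|M_f(x)-M_f(0)|\le3mB$, so $k(x)$ takes at most $8m$ values. Hence there are at most $8m\Delta$ cells.

Let $\bar p_c$ be the normalized volume of the cell $c$. For $i\in J$ and $u\in U$, let $p_c^i(u)$ be the normalized volume of its section $\{x_i=u\}$. By the Brunn–Minkowski inequality, $p_c^i$ is log-concave. (If $J=\{i\}$, it is the indicator of a convex set.) Moreover $\sum_cp_c^i(u)=1$ for every $u$.

Now average over $\omega$, and set
$$h_i(u)=E\sum_c\bigl(p_c^i(u)^{1/2}-\bar p_c^{\,1/2}\bigr)^2,\qquad\eta_i=4B\,Eh_i(\theta)+B/m.$$
Lemma 7, used conditionally on $\omega$, gives
$$\sum_{i\in J}\eta_i\le4B\,E\log(8m\Delta)+B.\tag{5}$$

*Step 2. The gradient in one multiplier.* Fix $i\in J$. Let $x^u$ be the random point with $x_i^u=u$ and $x_j^u=\theta_j$ for $j\ne i$. Define
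$$\Lambda(u)=E\varphi\bigl(\max_fM_f(x^u)\bigr),\qquad q(u)=E\bigl[s_{k(x^u)}\,Y_i'(f(x^u))\bigr].$$
Thus $e(J)=E\Lambda(\theta)$ and $e(J\setminus\{i\})=\Lambda(v)$.

We have $q(u)=E\sum_cp_c^i(u)w_c$, where $w_c$ does not depend on $u$ and $|w_c|\le B$. By Lemma 5, $q$ satisfies (2) with $h=4Bh_i$.

When $u'=0$, the pair $(f(x^u),k(x^u))$ is independent of $Y_i'$. Hence $|q(u)|\le B/m$ in that case. Lemma 6 therefore applies with $\eta=\eta_i$, and provides $\kappa$ and $r$.

Let $\bar u=(u'',u')$. Exchanging $Y_i'$ and $Y_i''$ shows that
$$E\bigl[s_{k(x^u)}\,Y_i''(f(x^u))\bigr]=q(\bar u).$$
On the cell with label $(f,k)$, the function $\varphi(\max_{f'}M_{f'}(x))$ is affine, with gradient $s_k\mathbf Y_i(f)$ in the variable $x_i$. A segment meets each cell in an interval. Integrating along the segment from $x^0$ to $x^u$ and taking expectations, we obtain
$$
\begin{aligned}
\Lambda(u)-\Lambda(0)&=\int_0^1\bigl(u'q(tu)+u''q(t\bar u)\bigr)\,dt\\
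&=\frac{\kappa|u|^2}{2}+\int_0^1\bigl(u'r(tu)+u''r(t\bar u)\bigr)\,dt.
\end{aligned}\tag{6}
$$

*Step 3. The remainder.* For $u=v$ the last integral is at most $K\eta_i$ in absolute value, because $|v|\le3/2$.

If $t$ is uniform on $[0,1]$ and independent of $\theta$, then $t\theta$ has density $(2/|u|-1)/(4\pi)$ on $U$. Where $|u|\ge1$, this is at most the density of $\theta$. So
$$E|r(t\theta)|\le\sup_{|u|\le1}|r(u)|+E|r(\theta)|\le K\eta_i,$$
and the same holds for $\bar\theta$.

Since $E|\theta|^2=|v|^2$, the terms in $\kappa$ cancel, and (6) yields $|E\Lambda(\theta)-\Lambda(v)|\le K\eta_i$. Together with (5), this proves (4). □

PROOF OF THEOREM 1. Fix a finite $F\subset\mathscr F$, a drift $b$, a 1-Lipschitz function $\varphi$ and an integer $N\ge1$. Let $X_i',X_i''$, $i\le N$, be independent with law $P$. Set $Y_i'(f)=f(X_i')-Pf$, and define $Y_i''$ likewise. Define $Z_J$ by (3), with $I=\{1,\dots,N\}$. The number $E\varphi(\max(b+Z_J))$ depends only on $m=\operatorname{card}J$, and we call it $e_m$. We first show that
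$$|e_m-e_{\lfloor m/2\rfloor}|\le K\Gamma_m,\qquad1\le m\le N.\tag{7}$$

Take $B$ and $\pi$ as in the definition of $\Gamma_m$. For each $f$, choose a multiple $a(f)$ of $B/m$ in $[-B,B]$ with $|a(f)-P\pi f|\le B/m$. For $i\le m$, let
$$\tilde Y_i'(f)=\pi f(X_i')-a(f),$$
and define $\tilde Y_i''$ likewise. These vectors have norm at most $2B$, and their means have norm at most $B/m$. The number $\Delta$ attached to them is at most $2m+1$ times the product of two copies of $\Delta_m(\pi\mathscr F)$.

We apply Proposition 9 to these $m$ pairs, with $W=b+\sum_{m<i\le N}v\cdot\mathbf Y_i$. It bounds the analogue of the left side of (7) by
$$KB\,E\log(2m\Delta_m(\pi\mathscr F)).$$

It remains to return from $\tilde Y$ to $Y$. Up to a deterministic vector of norm at most $B/m$, the difference $Y_i'-\tilde Y_i'$ is the centered vector
$$R_i(f)=(f-\pi f)(X_i')-P(f-\pi f).$$
For any numbers $|t_i|\le2$ we have
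$$E\Bigl\|\sum_{i\le m}t_iR_i\Bigr\|\le4E\Bigl\|\sum_{i\le m}R_i\Bigr\|.$$
Indeed, by convexity we may take $t_i=\pm2$, and we then apply Jensen's inequality to the two subsums of constant sign. The same holds for $Y_i''-\tilde Y_i''$. Conditioning on the multipliers, we see that the return changes each of the two expectations by at most
$$KB+Km^{1/2}E\sup_f|\nu_m(f-\pi f)|.$$
Taking the infimum over $B$ and $\pi$ proves (7).

Since $\Gamma_m$ is nondecreasing, iteration of (7) gives
$$|e_N-e_0|\le K\sum_{2^k<2N}\Gamma_{2^k}.$$
The number $e_N$ does not depend on $v$. The vector $Z_\varnothing$ has the law of $(2N)^{1/2}\nu_N$ when $v=(\sqrt2,0)$, and that of $(2N)^{1/2}\nu_{2N}$ when $v=(1,1)$. As $b$ and $\varphi$ are arbitrary, we have on $F$
$$\rho(\nu_N,\nu_{2N})\le KN^{-1/2}\sum_{2^k<2N}\Gamma_{2^k}.$$

We add these inequalities for $N=2^jn$, $j\ge0$. The total coefficient of $\Gamma_{2^k}$ is at most $K\max(n,2^k)^{-1/2}$. Finally, by the CLT in $\mathbf R^F$ and uniform integrability, $E\varphi(\max(\nu_N+b))$ tends to $E\varphi(\max(G+b))$. This proves (1). □

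PROOF OF THEOREM 4. Consider $N$ independent centered vectors in $[-B,B]^p$, each paired with an independent copy, and define $Z_J$ by (3). Fix $b$ and $\varphi$.

Suppose that $\operatorname{card}J=m\ge1$. We use Proposition 9 for the pairs indexed by $J$, putting $b$ and the other summands into $W$. It lets us pass to a subset of $J$ of cardinality $\lfloor m/2\rfloor$ while changing $E\varphi(\max(b+Z_J))$ by at most $KBH_N$, where $H_N=\log(2pN)$. The change is also trivially at most $KBm$. The total change from $J=\{1,\dots,N\}$ to $J=\varnothing$ is thus at most
$$KB\sum_{2^k<2N}\min(2^k,H_N)\le KBH_N\log(2+N/H_N).$$

Let $Y^{(j)}$ be $2^{-j/2}$ times the sum of $2^j$ independent copies of $Y$. Take $N=2^jn$ and use both values of $v$. Since $H\le H_N\le H+j$, we get
$$\rho(Y^{(j)},Y^{(j+1)})\le K2^{-j/2}(1+j)^2BH\log(2+n/H).$$
We sum over $j$ and conclude by the CLT as before. □

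PROOF OF THEOREM 2. We have $\Delta_n(\mathscr C^*)\le2\Delta_n(\mathscr C)^2$. So under (I), both $\mathscr C$ and $\mathscr C^*$ satisfy $\Gamma_n=O(n^\gamma)$. Theorem 1 then gives (II) and the last assertion.

Now assume (II), say $\rho_m(\mathscr C^*)\le Lm^{\gamma-1/2}$ for all $m\ge1$. We write $L'$ for constants that depend only on $L$ and $\gamma$. For $0<\varepsilon\le1$, let
$$\mathscr D_\varepsilon=\{C\triangle D;\ C,D\in\mathscr C,\ P(C\triangle D)\le\varepsilon^2\},\qquad w(\varepsilon)=E\sup_{A\in\mathscr D_\varepsilon}G(A).$$
Let $N(\varepsilon)$ be the least cardinality of an $\varepsilon$-net of $\mathscr C$ for the $L^2(P)$ distance. Each member of $\mathscr C$ is the symmetric difference of a member of the net and a member of $\mathscr D_\varepsilon$, so
$$\Delta_n(\mathscr C)\le N(\varepsilon)\Delta_n(\mathscr D_\varepsilon).\tag{8}$$

The point is that $G$ is symmetric, whereas $-\nu_m(A)\le m^{1/2}\varepsilon^2$ for every $A\in\mathscr D_\varepsilon$. Using (II) for the functions $-1_A$ we therefore get
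$$w(\varepsilon)\le m^{1/2}\varepsilon^2+Lm^{\gamma-1/2}.\tag{9}$$
Using (II) again, now for the functions $1_A$, we get from (9)
$$E\sup_{A\in\mathscr D_\varepsilon}\sum_{i\le m}1_A(X_i)\le2m\varepsilon^2+2Lm^\gamma.\tag{10}$$

We first bound $N(\varepsilon)$. Let $C_1,\dots,C_l\in\mathscr C$ be within distance $\varepsilon$ of some $D\in\mathscr C$, and at mutual distances greater than $\varepsilon/2$. Put $A_j=C_j\triangle D$, and let $g$ be standard normal and independent of $G$. The variables $G(A_j)+gP(A_j)$ have the same mutual $L^2$ distances as the $C_j$. Sudakov's minoration then gives
$$\varepsilon(\log l)^{1/2}\le K(w(\varepsilon)+\varepsilon^2).$$
Taking $m=\lceil\varepsilon^{-2/(1-\gamma)}\rceil$ in (9), we find $\log l\le L'\varepsilon^{-2\gamma/(1-\gamma)}$. This bounds the number of balls of radius $\varepsilon/2$ needed to cover a ball of radius $\varepsilon$ in $\mathscr C$. The whole class is a ball of radius 1, so summation over dyadic radii yields
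$$\log N(\varepsilon)\le L'\varepsilon^{-2\gamma/(1-\gamma)}.\tag{11}$$

We next bound $\Delta_n(\mathscr D_\varepsilon)$. Take $(\ell_i)$ as in Lemma 8 and independent of the sample. Let $m_t=\operatorname{card}\{i\le n;\ \ell_i>t\}$, so that $Em_t\le ne^{-t}$. Lemma 8, the bound (10) and the concavity of $x^\gamma$ give
$$
\begin{aligned}
E\log\Delta_n(\mathscr D_\varepsilon)
&\le\int_0^\infty E\sup_{A\in\mathscr D_\varepsilon}\sum_{i\le n}1_{\{\ell_i>t\}}1_A(X_i)\,dt\\
&\le\int_0^\infty E\bigl(2m_t\varepsilon^2+2Lm_t^\gamma\bigr)\,dt
\le2n\varepsilon^2+2Ln^\gamma/\gamma.
\end{aligned}
$$
We choose $\varepsilon^2=n^{\gamma-1}$. Then (I) follows from (8) and (11). □

PROOF OF COROLLARY 3. We use Lemma 3.4.2 of van der Vaart and Wellner (1996). It states that if $Pg^2<\delta^2$ and $|g|\le M$ for all $g\in\mathscr G$, then
$$E\sup_{g\in\mathscr G}|\nu_m(g)|\le K\mathcal J\Bigl(1+\frac{M\mathcal J}{\delta^2m^{1/2}}\Bigr),\qquad
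\mathcal J=\int_0^\delta\bigl(1+\log N_{[\,]}(t,\mathscr G)\bigr)^{1/2}dt.$$

Cover $\mathscr F$ by $N_{[\,]}(\varepsilon,\mathscr F)$ brackets, and choose a member of $\mathscr F$ in each. Let $\pi f$ be the chosen member of a bracket that contains $f$. For $\mathscr G=\{f-\pi f\}\subset\mathscr F-\mathscr F$ and $\delta=2\varepsilon$, we have $\mathcal J=O(\varepsilon^{1-\alpha/2})$. Hence
$$\Gamma_m=O\bigl(\log2m+\varepsilon^{-\alpha}+m^{1/2}\varepsilon^{1-\alpha/2}\bigr).$$
The choice $\varepsilon=m^{-1/(2+\alpha)}$ gives $\Gamma_m=O(m^{\alpha/(2+\alpha)})$, and Theorem 1 applies. □

**4. Examples.**

THEOREM 10. *Let $0<\alpha<2$ and $\gamma=\alpha/(2+\alpha)$. There are a law $P$ and a countable class of sets $\mathscr C$ such that $\log N_{[\,]}(\varepsilon,\mathscr C)=O(\varepsilon^{-\alpha})$, $E\log\Delta_n(\mathscr C)=O(n^\gamma)$ and*
$$\inf_n n^{1/2-\gamma}\rho_n(\mathscr C)>0.$$

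PROOF. Let $P$ give to each integer $j\ge1$ a mass $p_j$ proportional to $j^{-1/\gamma}$, and let $\mathscr C$ consist of the finite sets. Then
$$E\log\Delta_n(\mathscr C)\le\sum_j\min(1,np_j)=O(n^\gamma).$$
The $2^l$ brackets with endpoints $A$ and $A\cup\{j;\ j>l\}$, for $A\subset\{1,\dots,l\}$, cover $\mathscr C$. Their size is $O(l^{-1/\alpha})$, which gives the bracketing bound.

Let $I$ be a finite set of integers on which $np_j\le1/100$. Then
$$E\max_{C\subset I}\nu_n(C)=\sum_{j\in I}E\nu_n(\{j\})^+\le\sum_{j\in I}n^{1/2}p_j\le\frac1{10}\sum_{j\in I}p_j^{1/2},$$
while
$$E\max_{C\subset I}G(C)=\sum_{j\in I}\Bigl(\frac{p_j(1-p_j)}{2\pi}\Bigr)^{1/2}\ge\frac13\sum_{j\in I}p_j^{1/2}.$$
So $\rho_n(\mathscr C)\ge\frac15\sum_{np_j\le1/100}p_j^{1/2}$, and this sum is of order $n^{\gamma-1/2}$. □

A similar computation shows that the factor $\log p$ is needed in Theorem 4. For $k\le n$, index the coordinates by $t\in\{0,1\}^k$. Let the $i$th summand be $(\varepsilon_it_i)_t$ for $i\le k$, with independent random signs $\varepsilon_i$, and zero for $i>k$. The two expected maxima are then $k/2$ and $k/(2\pi)^{1/2}$.

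Our last example is one where the entropy is proportional to the sample size. Let $\operatorname{MaxCut}(N,d)$ be the size of the largest cut in the multigraph with $N$ vertices and $n=\lfloor dN/2\rfloor$ edges, whose endpoints are chosen independently and uniformly. With $(g_{ij})$ independent standard normal, set
$$\mathcal H(\sigma)=(2N)^{-1/2}\sum_{i,j\le N}g_{ij}\sigma_i\sigma_j,\qquad\sigma\in\{-1,1\}^N.$$
Let $P_*=\lim_NN^{-1}E\max\mathcal H$ be the ground state energy of the Sherrington–Kirkpatrick model.

Dembo, Montanari and Sen (2017) proved that the maximum cut per vertex of a sparse random graph of mean degree $d$ is asymptotically $d/4+P_*(d/4)^{1/2}+o(d^{1/2})$. Theorem B gives a remainder $O(d^{1/3})$. The remainder is in fact at most logarithmic.

THEOREM 11. *For each $d>0$,*
$$\limsup_{N\to\infty}\Bigl|\frac1NE\operatorname{MaxCut}(N,d)-\frac d4-P_*\Bigl(\frac d4\Bigr)^{1/2}\Bigr|\le K\log(2+d).$$

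PROOF. Let $\bar\sigma=N^{-1}\sum_i\sigma_i$. The edge $(i,j)$ contributes $(1-\sigma_i\sigma_j)/2$ to the cut defined by $\sigma$, and a random edge contributes $(1-\bar\sigma^2)/2$ on average. We apply Theorem 4 to the centered contributions, with $B=1$, $p=2^N$ and $b(\sigma)=n(1-\bar\sigma^2)/2$. For large $N$ we have $N/2\le H\le N$. Hence $E\operatorname{MaxCut}(N,d)$ is within $KN\log(2+d)$ of
$$E\max_\sigma\Bigl(\frac{n^{1/2}}{2N}\sum_{i,j}g_{ij}(\sigma_i\sigma_j-\bar\sigma^2)+\frac n2(1-\bar\sigma^2)\Bigr).$$
Since $E|\sum g_{ij}|\le N$, this differs by at most $n^{1/2}$ from
$$\frac n2+E\max_\sigma\Bigl(\Bigl(\frac n{2N}\Bigr)^{1/2}\mathcal H(\sigma)-\frac n2\bar\sigma^2\Bigr).$$

The law of $(g_{ij})$ is invariant under $g_{ij}\mapsto\tau_i\tau_jg_{ij}$ for $\tau\in\{-1,1\}^N$. So a maximizer of $\mathcal H$, chosen uniformly among the maximizers, is uniform on the cube and satisfies $E\bar\sigma^2=1/N$. Dropping the term $n\bar\sigma^2/2$ therefore changes the last expectation by at most $n/2N\le d/4$. We divide by $N$ and let $N\to\infty$. □
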